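# Comparing Stream Learning Criteria with Arbitrary Winning Coalitions Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from streams, the positive data for a language are divided among several streams, and the learners may pool them only finitely often. We study the criteria obtained when several learners may read the same stream and a finite list specifies the coalitions of learners whose success suffices. These criteria include both team learning and $[m,n]$ stream learning. We prove that, for every fixed number $n\ge 9$ of streams, inclusion and equality between such criteria are undecidable. Success is exact explanatory identification of r.e. languages, without anomalies or bounds on mind changes. The proof reduces the word problem for monoids to the question of whether one team can simulate another. It uses shared streams and non-threshold coalitions, so it does not settle the inclusion problem for the criteria $[m,n]\mathbf{StreamEx}$ alone.

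## 1 Introduction

Jain, Stephan and Ye [8] extended Gold's model of identification in the limit [5] to distributed data. Each of $n$ learners reads its own stream, the streams together contain the target language, and only finitely many synchronizations are permitted. The criterion $[m,n]\mathbf{StreamEx}$ requires $m$ learners to converge to correct grammars. They determined all inclusions between these criteria for indexed families. For general classes they obtained partial results and doubted that the full picture has a simple description.

Inclusion problems for ordinary teams have a long history. Pitt and Smith [10] solved the problem for learning functions in the limit, and Jain and Sharma [7] showed that languages give a richer structure. For finite learning of functions, Ambainis, Apsītis, Freivalds and Smith [1] gave an algorithm for the problem. Their method passes from thresholds to the *asymmetric teams* of [2], which have arbitrary winning coalitions, and compares two such teams by a game. It is natural to hope for the same kind of solution for streams. We show that the corresponding general problem has no algorithmic solution.

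Section 2 defines *coalition criteria*, the common generalization of stream learning and asymmetric team learning. Section 3 constructs two such criteria $\mathbf A$ and $\mathbf B$ from a finitely presented monoid and two generators $\alpha,\beta$. Section 4 shows that every $\mathbf A$-team can be simulated by a $\mathbf B$-team if $\alpha\ne\beta$ (Theorem 8). Section 5 shows that this fails if $\alpha=\beta$ (Theorem 9). Section 6 concludes that inclusion and equality of coalition criteria are undecidable for every fixed $n\ge9$ (Theorem 10).

The source of undecidability is that a learner does not know what the other streams contain. The possible contents of two streams can therefore form arbitrarily long chains in which consecutive members can occur together. Such a chain serves as the work tape of a rewriting system.

The proof borrows several techniques. Locking arguments come from Blum and Blum [3]. Preventing synchronization by splitting a language into individually harmless parts comes from Theorems 14 and 15 of [8]. The encoding of rewriting by changes of single symbols, and the orientation of a path by three cyclic types, follow Wrochna [13]. The rigid graphs are a variant of examples in [6]. Undecidability results of a similar spirit are known for wait-free tasks [4] and distributed synthesis [11]; we do not use them.

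## 2 Preliminaries and Coalition Criteria

We use the notation of [8]. $W_0,W_1,\ldots$ is an acceptable numbering of the r.e. sets. A text is an infinite sequence of numbers and pause symbols $\#$. The set of numbers occurring in $T$ is $\mathrm{ctnt}(T)$, and $T[t]$ is the initial segment of length $t$. The empty sequence is $\epsilon$. A sequence is *over* $X$ if its content is contained in $X$. A *streamed text* for $L$ is a tuple $T=(T_1,\ldots,T_n)$ of texts whose contents have union $L$.

**Definition 1.** A *coalition criterion* $\mathbf A$ on $n$ streams consists of nonempty finite sets $J_1,\ldots,J_n$ and a finite list of *coalitions*. The *members* are the pairs $(c,\lambda)$ with $\lambda\in J_c$, and each coalition is a nonempty set of members.

A team has a total recursive learner $M_{c,\lambda}$ for each member. At time $t$ this learner sees $T_c[t]$ and $T[sync_t]$, outputs a number or ?, and may request synchronization. Here $sync_0=0$, and $sync_{t+1}$ is $t$ if a request is made at time $t$ and $sync_t$ otherwise.

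The team *learns* $L$ if, on every streamed text for $L$, there are finitely many requests and all members of some coalition converge to grammars for $L$. The collection of classes learnable by such teams is $[\mathbf A]\mathbf{StreamEx}$.

One member per stream and all coalitions of size $m$ give $[m,n]\mathbf{StreamEx}$. A single stream gives team learning.

Let $\sigma$ be an initial segment of a streamed text. As long as no request is made from time $|\sigma|$ on, a learner on stream $c$ depends only on the continuation $\eta$ of that stream. Write $M^\sigma_{c,\lambda}(\eta)$ for its output under this assumption, and call this its *local run after $\sigma$*. If no local run along a streamed text makes a request, the real run agrees with the local runs. If a local run shows a request or a mind change on $\eta$, then extending $\sigma$ by $\eta$ on that stream and by pauses elsewhere produces a request or that mind change.

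The following voting argument is standard.

**Lemma 2.** *Let a grammar $e_x$ be attached to each element $x$ of a finite set, and let $\mathcal F$ be a family of pairwise intersecting nonempty subsets. One can compute a grammar $\mathrm{vote}(\mathcal F)$ which is a grammar for $L$ whenever some $S\in\mathcal F$ carries only grammars for $L$.*

**Proof.** Enumerate $\bigcup_{S'\in\mathcal F}\bigcap_{x\in S'}W_{e_x}$. The term for $S$ equals $L$. Every other term is contained in $L$, since $S'$ meets $S$. □

## 3 Criteria Built from a Word Problem

**Fact 3 (Markov [9], Post [12]).** *Equality of two words in a given finitely presented monoid is r.e. and undecidable.*

By adding generators, assume that the two words are generators $\alpha,\beta$ and that both sides of every relation have length at most two. Add a blank $\diamond$ denoting the empty word, pad all sides to length two, and add the relations $a\diamond=\diamond a$. If $\alpha=\beta$ in the monoid, then for all large $m$ these relations rewrite $\alpha\diamond^m$ to $\beta\diamond^m$, because blanks can be moved to wherever they are needed.

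There are five *types*, with arcs
$$0\to1,\qquad 1\to2,\qquad 2\to3,\qquad 3\to1,\qquad 3\to4.$$
A *symbol* is a triple $(i,\gamma,f)$. Here $i$ is a type, the *content* $\gamma$ is a relation or a pair of generators (blanks allowed), and the *flag* $f$ lies in $\{-2,\ldots,2\}$. If $f\ne0$, the content is prescribed. It is $\diamond\diamond$ if $i\neq0$. If $i=0$, it is $\alpha\diamond$ for $f>0$ and $\beta\diamond$ for $f<0$. Symbols with flag $2$ are *$\alpha$-symbols*, and those with flag $-2$ are *$\beta$-symbols*.

The symbol $(i',\gamma',f')$ *may follow* $(i,\gamma,f)$ if:

- $i\to i'$, and $\gamma,\gamma'$ are not both relations;
- if both are pairs, the second entry of $\gamma$ is the first entry of $\gamma'$;
- $f'>0$ implies $f>0$, $f'<0$ implies $f<0$, and $|f|=2$ implies $f'=f$.

A *tape* is a sequence $w_0\ldots w_\ell$ of symbols, running from type 0 to type 4, in which each symbol may follow its predecessor. Two symbols of the same type are *neighbours* if one of the following holds:

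- they have the same content;
- they have the same flag, one content is a relation, and the other is a side of it;
- they have the same flag and both contents are pairs, with equal first entries for type 0 and equal second entries for type 4.

A *move* turns a tape into a tape by replacing one symbol with a neighbour. Tapes connected by moves are *equivalent*.

**Lemma 4.** *(a) If $\alpha\ne\beta$ in the monoid, no tape containing an $\alpha$-symbol is equivalent to one containing a $\beta$-symbol.*

*(b) If $\alpha=\beta$, some tape consisting of $\alpha$-symbols is equivalent to one consisting of $\beta$-symbols.*

**Proof.** (a) Assign a generator or blank to each of the $\ell+2$ gaps of a tape, including the two outer gaps. A relation assigns its left side to the two gaps around it. Every other gap takes the corresponding entry of an adjacent pair. This is well defined, and each kind of move preserves the product of the gaps in the monoid.

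If one flag is 2, the last flag is 2, so all flags are positive and the product is $\alpha$. Likewise, a flag $-2$ forces the product $\beta$.

(b) Take a long tape with contents $\alpha\diamond,\diamond\diamond,\ldots,\diamond\diamond$ and flags 2. Lower the flags to 1 from left to right, and then to 0 from right to left. To apply a relation, replace the relevant pair by the relation, adjust the facing entries of the adjacent pairs, and replace the relation by its other side. In this way we reach the contents $\beta\diamond,\diamond\diamond,\ldots,\diamond\diamond$. Finally, change the flags to $-1$ from left to right and to $-2$ from right to left. □

**Lemma 5.** *For $N\ge3$, let $H$ have vertices $0,\ldots,3N$, all edges $\{i,j\}$ with $|i-j|\in\{1,2\}$, and the edges $\{0,5\}$ and $\{0,3N\}$. Then $H$ is not 3-colourable, every vertex has a bipartite neighbourhood, and the only homomorphism $H\to H$ is the identity. Moreover, $H$ has a proper edge colouring with colours $3,\ldots,8$.*

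**Proof.** Without the two extra edges, every 3-colouring has period three and gives $0$ and $3N$ the same colour. So $H$ is not 3-colourable. After any vertex is deleted, colouring the remaining vertices cyclically in increasing order is a proper 3-colouring. Hence neighbourhoods are bipartite, and every endomorphism is onto and thus an automorphism.

The extra edges are exactly the edges in no triangle. The remaining graph has only the identity and the reversal as automorphisms, and the reversal does not map $\{0,5\}$ to an edge. For the edge colouring, use two colours each for distance 1, distance 2 and the extra edges. □

We now define the criteria, for a fixed $n\ge9$.

A *point* is a symbol. A *segment* is a set $\{x,y\}$ of neighbouring symbols, possibly with $x=y$. Points and segments are distinct objects, collectively called *cells*, and they inherit the types of their symbols. A point $x$ and a segment $X$ are *incident* if $x\in X$.

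The *main modes* are the cells and nine new objects $O_0,\ldots,O_4,K,P,E_1,E_2$. The *patterns* are:

- $\{K\}$, $\{E_1\}$, $\{E_2\}$, and $\{a\}$ for each cell $a$;
- $\{x,y\}$ for points such that $y$ may follow $x$;
- $\{X,Y\}$ for segments such that every $y\in Y$ may follow every $x\in X$.

Call the vertices of $H$ *tags*. Choose $N$ large, and give each pattern its own tag, called its *root*, so that the roots have pairwise distance at least three. The *modes* are the main modes, the tags and a further object $*$. The *groups* are:

- $\{*\}$, $\{P\}$ and $\{O_0,\ldots,O_4\}$;
- $\{h\}$ for each tag $h$;
- each pattern together with its root.

A *vector* is an $n$-tuple of modes lying in a common group.

A *row* is either $\{*\}$ or a nonempty set of other modes containing none of the following:

- two adjacent tags;
- $\{O_i,E_1,E_2\}$;
- $\{O_i,K,a\}$, where $a$ is $P$ or a cell;
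- $\{O_i,x,X\}$ or $\{P,x,X\}$, where $x,X$ are incident cells of type $i$.

Let $C(a)$ be the set of rows containing $a$. Then $C(a)$ and $C(a')$ are disjoint exactly when $a,a'$ are adjacent tags or exactly one of them is $*$. The row $\{K,O_0,\ldots,O_4\}$ is the *key row*.

For modes other than $*$, say that $b$ *separates* $a$ and $a'$ if $C(b)\cap C(a)\cap C(a')=\emptyset$. In particular, $O_i$ separates exactly the following pairs:

$$\text{adjacent tags;}\quad E_1\text{ and }E_2;\quad K\text{ and }P;\quad K\text{ and a cell;}\quad\text{incident cells of type }i.\tag{1}$$

**Definition 6.** The members of $\mathbf A$ on each stream are the rows. Each vector $(a_1,\ldots,a_n)$ gives the coalition $\{(c,\rho):\rho\in C(a_c)\}$.

**Definition 7.** The criterion $\mathbf B$ has the members of $\mathbf A$ and, on each of streams 1 and 2, six *auxiliary members* $\mathsf u,\mathsf t,\mathsf r_+,\mathsf r_-,\mathsf r_\alpha,\mathsf r_\beta$. Let $\mathsf R$ be the set of the last four. The *options* of a mode are as follows.

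| Mode | Options |
|---|---|
| $*$ or a tag | $\emptyset$ |
| $O_i$ | $\{\mathsf u\}$ or $\{\mathsf t\}\cup\mathsf R$ |
| $K$ | $\{\mathsf u\}$ |
| $P$ | $\{\mathsf u\}$ or $\mathsf R$ |
| $E_1,E_2$ | $\{\mathsf t\}$ |
| a point | $\{\mathsf u\}$ or $\{\mathsf r_\theta\}$ |
| a segment | $\{\mathsf u\}$ or $\mathsf R-\{\mathsf r_\theta\}$ |

In the last two lines, $\theta\in\{+,-,\alpha,\beta\}$ is the *state* of the option. A coalition of $\mathbf B$ consists of the $\mathbf A$-coalition of a vector $(a_1,\ldots,a_n)$, an option of $a_1$ on stream 1 and an option of $a_2$ on stream 2, subject to three conditions.

- **(S1)** A cell of type 0 does not get state $-$, and a cell of type 4 does not get state $+$.
- **(S2)** A point which is an $\alpha$-symbol does not get state $\beta$, and one which is a $\beta$-symbol does not get state $\alpha$.
- **(S3)** If $a_1,a_2$ are cells whose types are joined by an arc, it is not the case that the tail gets $+$ and the head gets $-$.

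Both criteria can be computed from the monoid presentation and $\alpha,\beta$.

## 4 The Simulation Result

**Theorem 8.** *If $\alpha\ne\beta$ in the monoid, then $[\mathbf A]\mathbf{StreamEx}\subseteq[\mathbf B]\mathbf{StreamEx}$.*

**Proof.** Let $M$ be an $\mathbf A$-team. We describe a $\mathbf B$-team and analyse it on a streamed text $T$ for a language $L$ learnt by $M$. A grammar is *correct* if it is a grammar for $L$.

*Part 1: Ending the synchronizations.* Consider a *candidate* $(\sigma,\Lambda)$, consisting of an initial segment and a vector. A finite sequence $\eta$ over $X$ *locks* row $\rho$ of stream $c$ on $X$ if $M^\sigma_{c,\rho}(\eta\eta')$ is the same number for all $\eta'$ over $X$. A set $X\supseteq\mathrm{ctnt}(\sigma)$ is *calm* for stream $c$ if no local run of that stream over $X$ makes a request and $\epsilon$ locks all of $C(\Lambda_c)$ on $X$. Failure of calmness has a finite witness which can be found by search.

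For some candidate, $L$ is calm for every stream. Otherwise, cycle through the vectors, each time extending the current segment by such a witness and then by the next item of a text for $L$. On the resulting streamed text, either there are infinitely many requests or no coalition converges.

The simulating team fixes a list containing each candidate infinitely often, and advances in it at every synchronization. The position in the list can be recomputed from the synchronized data. At each time $t>0$, stream $c$ requests synchronization if $\mathrm{ctnt}(\sigma)$ is not contained in the synchronized data, or if $t$ steps of search show that $\mathrm{ctnt}(\sigma)\cup\mathrm{ctnt}(T_c[t])$ is not calm.

If there were infinitely many requests, all data would become synchronized, and a late occurrence of the candidate above would never be rejected. Hence the team reaches a final candidate $(\sigma,\Lambda)$. The sets $L_c=\mathrm{ctnt}(\sigma)\cup\mathrm{ctnt}(T_c)$ are calm for their streams and have union $L$.

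No other requests are made. We describe each member's conjecture by a procedure which is given $(\sigma,\Lambda)$ and the jump of its own stream as an oracle. By the limit lemma, the member can converge to the output of this procedure whenever it halts.

*Part 2: Copying the rows.* On stream $c$, put $\eta_0=\epsilon$. Let $\eta_{j+1}$ be the least extension of $\eta_j$ locking more rows on $L_c$, if there is one. This chain is finite, and the oracle enumerates it. Member $(c,\rho)$ waits until $\rho$ is locked and outputs its grammar. Call a mode $a$ *locked* once all rows of $C(a)$ are locked.

The last sequence of the chain extends to a text for $L_c$ on which no unlocked row converges to a number. Indeed, no extension locks such a row, so we can force mind changes or question marks for these rows in turn. Feeding $M$ these texts after $\sigma$ gives a vector $(a_1,\ldots,a_n)$ whose rows are all locked with correct grammars. If this vector can be chosen as $(*,\ldots,*)$, we are done. Assume it cannot.

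It remains to supply options on streams 1 and 2. Fix $c\in\{1,2\}$. We may assume that $a_c$ is a main mode, since otherwise no auxiliary member is needed. Call stream $c$ *free* if it has an option for $a_c$ whose members are correct and which either has no state or has a state in $\{\alpha,\beta\}$ permitted by (S2). Such an option takes part in no violation of (S1)–(S3). If $a_c$ is $P$ or a cell and all of $\mathsf R$ is correct, the stream is free.

*Part 3: The base mode.* If $\Lambda_c\ne*$, let $b=\Lambda_c$. Otherwise let $b$ be the first mode other than $*$ to become locked, with ties broken in a fixed order. We call $b$ the *base*.

Suppose $b$ separates no two modes of a set $I$ of main modes. A member *covers* $I$ by voting over the sets $C(b)\cap C(a)$ for $a\in I$, using the locked grammars. By Lemma 2, it is correct whenever $a_c\in I$.

If $b$ is a tag, all auxiliary members cover all main modes. For the other bases outside $\mathcal O=\{O_0,\ldots,O_4\}$, use this table.

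| Base | $\mathsf u$ covers | Each member of $\mathsf R$ covers | $\mathsf t$ covers |
|---|---|---|---|
| $K$ | $K$, $P$, cells | $\mathcal O$ | $\mathcal O,E_1,E_2$ |
| $P$ | $K$, $P$, points | $\mathcal O$, segments | $\mathcal O,E_1,E_2$ |
| a cell | $K$, cells | $\mathcal O$, $P$ | $\mathcal O,E_1,E_2$ |
| $E_1$ or $E_2$ | $\mathcal O$, $K$, $P$, cells | nothing | $E_1,E_2$ |

No forbidden triple consists of the base and two modes in one entry. In all these cases the stream is free.

From now on let $b=O_i$. The member $\mathsf t$ copies the row $\{E_1,E_2\}$, which settles the case $a_c\in\{E_1,E_2\}$. Assume this case does not occur. A correct $\mathsf u$ then makes the stream free. If the key row is incorrect, $a_c$ is $P$ or a cell.

The stream *plays the sign* $\theta\in\{+,-\}$ as follows. Each member of $\mathsf R$ covers $P$ and the cells of types other than $i$. In addition, $\mathsf r_\theta$ covers the points of type $i$, and the other three cover the segments of type $i$. This is allowed by (1). If $a_c$ is a cell of type $i$, its option with state $\theta$ is then correct. If $a_c$ is $P$ or another cell, the stream is free.

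Suppose $\Lambda\ne(*,\ldots,*)$. Let $\mathsf u$ copy the key row. Play $+$ if $i\ne4$ and $O_0\in\{\Lambda_1,\Lambda_2\}$, and play $-$ otherwise. This satisfies (S1). It also satisfies (S3), since the only arc incident to type 0 is $0\to1$.

We may therefore assume $\Lambda=(*,\ldots,*)$. By Part 2, one of the rows of $\Lambda$ is locked with an incorrect grammar.

*Part 4: The graph of records.* A *record* of type $i$ is a triple $d=(c,i,\eta)$, with $c\in\{1,2\}$, such that $M^\sigma_{c,\rho}(\eta)$ is a number for every $\rho\in C(O_i)$. Identify records with their numerical codes. The *tokens* of $d$ are the pairs $(d,\rho)$ for these rows, carrying these grammars. The token of the key row is the *key token*. For $a\ne*$, the *trace* of $a$ at $d$ consists of the tokens with $\rho\in C(a)$. Traces are nonempty.

For a set $X$, define a graph $G(X)$ on records. Join $(1,i,\eta)$ and $(2,i',\eta')$ if $X$ is a union of sets $X_1,\ldots,X_n$, calm for their streams, such that $\eta$ locks $C(O_i)$ on $X_1$ and $\eta'$ locks $C(O_{i'})$ on $X_2$. Put $G=G(L)$. An edge is *directed* from $d$ to $d'$ if there is an arc from the type of $d$ to that of $d'$.

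The *own record* $v$ of stream $c$ is $(c,i,\eta_j)$, where $\eta_j$ first locks the base $O_i$. If both streams have own records, these are adjacent, as witnessed by $L_1,\ldots,L_n$. Furthermore:

> **(2)** For every edge $\{d,d'\}$ of $G$ there are modes $a,a'\ne*$ in a common group whose traces at $d$ and $d'$, respectively, are correct.

To see this, extend $\sigma$ by texts for the witnessing sets, starting with $\eta$ and $\eta'$ on streams 1 and 2. No further request occurs, and the coalition of $\Lambda$ fails. Some other coalition succeeds, and its locked rows give (2).

The edges of $G(W_e)$ are decidable from the halting problem, uniformly in $e$. That $W_e$ contains the contents of $\sigma,\eta,\eta'$ is a $\Sigma_1$ condition. Given this, König's lemma shows that the sets $X_c$ exist if and only if they exist for every finite subset of $W_e$ containing those contents. This is a $\Pi_1$ condition.

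Consequently, our procedures can decide membership in $L$ and adjacency in $G$. To answer such a question, wait for a locked main mode all of whose grammars give the same answer. This mode shares a row with $a_c$, so the answer is right. The wait ends because $a_c$ itself qualifies. In particular, the procedures can enumerate the incorrect tokens.

Classify the records as follows.

- A record $d$ is *protected* if a path in $G$ through records $\le d$ joins it to some $d'<d$ whose key token differs from $L$ at a number $\le d$.
- An unprotected record $d$ is *closing* if it is the largest record on a directed path from type 0 to type 4.
- All other records are *ordinary*.

The procedures can decide this classification and find the witnessing paths.

*Part 5: Ordinary records.* Give an ordinary record the sign $+$ if a directed path of ordinary records, possibly of length zero, leads to it from type 0. Give it the sign $-$ otherwise. Records of type 0 get $+$. Records of type 4 get $-$, since the largest record on such a path would not be ordinary. No directed edge leads from $+$ to $-$. Thus playing these signs respects (S1) and (S3).

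Suppose $v$ is ordinary. Let $\mathsf u$ copy the key row. The members of $\mathsf R$ wait for a number $m$ at which this row differs from $L$. If there is none, the stream is free.

Otherwise, the component of $v$ among the ordinary records contains no record above $\max(m,v)$. Indeed, the first such record on a path from $v$ would be protected. The members of $\mathsf R$ can therefore compute this finite component, find the sign of $v$, and play it.

*Part 6: Protected and closing records.* We show that in these cases the stream can be made free. Let $Y$ be the least witnessing path for $v$. For a set $S$ of tokens of $Y$, let $A_d(S)$ be the set of modes whose trace at $d$ lies in $S$. Call $S$ *valid* if:

- for every edge $\{d,d'\}$ of $Y$, some $a\in A_d(S)$ and $a'\in A_{d'}(S)$ lie in a common group;
- $A_v(S)$ contains a main mode;
- in the protected case, $S$ omits the key token witnessing protection.

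By (2), the set $S_L$ of correct tokens of $Y$ is valid. We need two observations.

First, *if $S,S'$ are disjoint valid sets, then $A_d(S)$ and $A_d(S')$ contain only main modes, for every $d$ on $Y$.* At a record of type $i$, the mode $O_i$ separates each element of $A_d(S)$ from each element of $A_d(S')$. By (1), these elements are all tags or all main modes, and at $v$ they are main modes. Suppose an edge joins a record with tags to one with main modes. Validity on that edge puts a root into both sets at the first record. These roots would be adjacent, which is impossible.

Second, *among three pairwise disjoint valid sets, one has $A_d=\{K\}$ at every record.* The only triangles of main modes in (1) consist of $K$ and two incident cells. So at each record one set has only $K$, and the other two have only cells of the record's type. Since no group contains $K$ and another main mode, the same set has $K$ at adjacent records.

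Let $\mathsf u$ vote over the valid sets which contain the key token of $v$ or meet every valid set. This family is intersecting. If it contains $S_L$, the stream is free.

Otherwise, the key token of $v$ is incorrect and some valid set consists of incorrect tokens. The members of $\mathsf R$ run the same search until they verify the former and find such a set $S_0$. Let $\mathcal V$ consist of the valid sets which are disjoint from $S_0$ and omit the key token of $v$. Then $S_L\in\mathcal V$. Regard $\mathcal V$ as a graph in which disjoint sets are adjacent.

If $\mathcal V$ has an edge, the second observation shows that $S_0$ has $K$ at every record, so it contains every key token. In the protected case this is impossible. There all members of $\mathsf R$ output $\mathrm{vote}(\mathcal V)$, and the stream is free.

In the closing case, consider an edge $\{S,S'\}$ of $\mathcal V$. At each record, one of these sets has only points and the other only segments, all of the record's type and mutually incident. No group mixes points and segments, so we may assume that $S$ has points everywhere. Call $S$ a *point set* and $S'$ a *segment set*. Put $B_d(S')=\bigcap A_d(S')$. Then
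$$\emptyset\ne A_d(S)\subseteq B_d(S').$$
For a directed edge $d\to d'$ of $Y$, validity of $S'$ implies that every symbol of $B_{d'}(S')$ may follow every symbol of $B_d(S')$. Hence every element of $\prod_d B_d(S')$ is a tape. These tapes are equivalent, since their entries can be changed one at a time.

Associate $\prod_d A_d(S)$ with $S$ and $\prod_d B_d(S')$ with $S'$. It follows that all tapes associated with one nontrivial component of $\mathcal V$ are equivalent. By Lemma 4(a), the point sets of a component cannot show both an $\alpha$-symbol and a $\beta$-symbol at $v$. Give the component the state $\beta$ if a $\beta$-symbol occurs there, and the state $\alpha$ otherwise.

Let $\mathsf r_\theta$ vote over the isolated sets of $\mathcal V$, the point sets with state $\theta$, and the segment sets with state different from $\theta$. This family contains no edge, so Lemma 2 applies. If $S_L$ is isolated, all of $\mathsf R$ is correct. Otherwise $a_c\in A_v(S_L)$ is a cell, and its option with the state of the component is correct and satisfies (S2). The stream is free in both cases.

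Thus some coalition of $\mathbf B$ succeeds on $T$. □

## 5 The Diagonalization Result

**Theorem 9.** *If $\alpha=\beta$ in the monoid, then $[\mathbf A]\mathbf{StreamEx}\not\subseteq[\mathbf B]\mathbf{StreamEx}$.*

**Proof.** For each index $e$ of a total $\mathbf B$-team $M'$ we construct a finite class $\mathcal L_e$ which $M'$ does not learn. We then give one $\mathbf A$-team learning all these classes.

*Steps.* By Lemma 4(b), there are tapes $w^0,\ldots,w^z$, with positions $0,\ldots,\ell$, leading by single moves from a tape of $\alpha$-symbols to a tape of $\beta$-symbols. Add positions $-1$ and $\ell+1$, duplicating positions $0$ and $\ell$. For $-1\le k\le\ell$, *link* $k$ consists of positions $k$ and $k+1$. For $c\in\{1,2\}$, let $k[c]$ be the one of these positions congruent to $c$ modulo 2. For $c\ge3$, let $k[c]=k$.

The *steps*, in order, are
$$O,\ E_1,\ E_2,\ K,\ P,\ Z_0,\ \ldots,\ Z_{2z}.$$
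Step $j$ assigns a mode $a_j(k)$ to each position $k$. Step $O$ assigns $O_i$, where $i$ is the type of the position. The next four steps assign their own names. Step $Z_{2s}$ assigns the point $w^s_k$, and $Z_{2s+1}$ assigns the segment $\{w^s_k,w^{s+1}_k\}$.

Steps $O$ and $P$ are *binding*, and the others are *probing*. For a probing step, $\{a_j(k),a_j(k+1)\}$ is a pattern; denote its root by $g_j(k)$. Some steps have earlier steps as *rivals*:

- $E_1$ is a rival of $E_2$;
- $K$ is a rival of $P$ and of every $Z_s$;
- $Z_{s-1}$ is a rival of $Z_s$.

*Data.* Reserve a *header* number for $e$. For each *phase* $p\in\mathbb N$, reserve distinct numbers with the following names, so that $e$, $p$ and the name can be decoded:

- *marks* $\kappa_c$ for $c\le n$, and *seats* $q_{k,c}$ for positions $k$ and $c<n$;
- *stamps* $m_t$ for $t\in\mathbb N$;
- numbers $\mu_{t,k,\delta}$ and $\nu_{t,k,h,c}$, for $t\in\mathbb N$, links $k$, edges $\delta$ of $H$, tags $h$ and $c\le n$.

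The *seats of link* $k$ are the $q_{k[c],c}$ for $c<n$. A set of numbers of one phase is *quiet* if it is contained in one of the following sets:

- $\{\kappa_c,q_{k,c}\}$, or $\{\kappa_c,q_{k,c},\mu_{t,k,\delta}\}$ where $\delta$ has colour $c$;
- $\{\kappa_c,\nu_{t,k,h,c}\}$;
- the set of $\kappa_n$, all stamps, all $\mu$'s, and all seats except those of one link.

A quiet set contains at most one mark.

*Phases.* Let $\sigma_0$ be an initial segment whose content is the header. Phase $p$ starts from $\sigma_p$ and has a *target* coalition of $\mathbf B$. The targets cycle through all coalitions. Search for either of the following:

1. A sequence with quiet content from phase $p$ on which a local run of $M'$ after $\sigma_p$ makes a request, or on which a target member changes its output.
2. A target member whose grammar at the end of $\sigma_p$ enumerates both $\kappa_1$ and $\kappa_2$ of phase $p$.

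If the search succeeds, form $\sigma_{p+1}$. In the first case, append the sequence on its stream and pauses elsewhere. In both cases, then append one more pause to every stream.

Let $B=\bigcup_p\mathrm{ctnt}(\sigma_p)$, for which a grammar is computable from $e$. Its intersection with each phase is quiet. If every phase ends, put $\mathcal L_e=\{B\}$. On $\bigcup_p\sigma_p$, either $M'$ synchronizes infinitely often, or every coalition infinitely often has a member which changes its output or is incorrect. So $M'$ does not learn $B$.

If phase $p$ never ends, no continuation of $\sigma_p$ with quiet content on each stream causes a request. On such continuations, no target member succeeds for a language containing all marks of the phase.

*The schedule.* Each phase that starts has a recursive schedule, which runs forever and *executes* steps. Number the executions $t=0,1,\ldots$. Execution $t$ of step $j$ defines the finite set $D_t$ consisting of:

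- $\mathrm{ctnt}(\sigma_p)$ and all marks and seats;
- all $m_{t'}$ with $t'\le t$, except the stamps of the latest executions of the rivals of $j$;
- all $\mu_{t',k,\delta}$ such that $t'\le t$ executes a probing step $j'$ and $\delta$ is incident to $g_{j'}(k)$.

For a probing execution, put $D_{t,k,h}=D_t$ when $h=g_j(k)$. For every other tag $h$, define the *side language*
$$D_{t,k,h}=\mathrm{ctnt}(\sigma_p)\cup X_1\cup\cdots\cup X_n.$$
Here $X_c=\{\kappa_c,q_{k,c},\mu_{t,k,\delta}\}$ if $h$ has an incident edge $\delta$ of colour $c$, and $X_c=\{\kappa_c,\nu_{t,k,h,c}\}$ otherwise. For fixed $t,k$, the languages $D_{t,k,h}$ are distinct, because each side language has its own element $\nu_{t,k,h,n}$.

The schedule maintains a current grammar for each position $k$ and row $\rho$. Let $k$ have type $i$. Each execution first replaces the grammar of $(k,\rho)$ by a new, so far empty one, with two exceptions:

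- rows in $C(O_i)$ always keep their grammars;
- rows in $C(P)$ keep theirs if this execution and the preceding one both belong to steps from $P$ onwards.

It then enumerates $D_t$ into the grammars of $(k,\rho)$ for all $\rho\in C(a_j(k))$.

An *agent* is a pair $(k,\lambda)$, where $k$ is a position and $\lambda$ is a member of $\mathbf B$ on the stream $c\in\{1,2\}$ congruent to $k$. Its output at time $s$ is its local output after $\sigma_p$ on $\kappa_cq_{k,c}\#^s$.

An *answer* for step $j$ chooses, for each link $k$, a coalition of $\mathbf B$ whose vector is not $(*,\ldots,*)$. For a probing step, the vector must lie in the group $\{a_j(k),a_j(k+1),g_j(k)\}$. The agents of the answer are the pairs $(k[c],\lambda)$ with $c\in\{1,2\}$ and $(c,\lambda)$ in the coalition chosen for link $k$.

The schedule accepts answers in the order of the steps. The *current* step is the first without an accepted answer. An answer to a binding step is accepted together with a time $s_0$, and it *binds* its agents to their outputs at that time. An answer for step $j$ is *admissible* if it contains no agent which belongs to the accepted answer of a rival $j'$ of $j$ and is bound by a step before $j'$.

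If the target has vector $(*,\ldots,*)$, the schedule executes $O$ and then applies the first applicable rule at each stage.

1. If a bound agent is seen to change its output after the corresponding time $s_0$, discard the earliest answer affected and all later answers. Execute its step again.
2. If the current step is binding, try the next pair of an answer and a time, from a list for this step containing each pair infinitely often. Accept it if it is admissible and all its agents output numbers at that time.
3. If the current step is probing, continue searching for an admissible answer whose bound agents' grammars all enumerate the stamp of the latest execution. Accept one if it is found.

After an acceptance, the next step is executed. If the target has any other vector, the schedule executes $K$ once and does nothing more.

**Claim A.** *The steps never all have accepted answers.*

Suppose they do, and fix $0\le k\le\ell$. A mode or option is *used* at a step if it occurs at position $k$ in the coalition of link $k-1$ or link $k$. Admissibility gives the following property.

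> **(3)** If $j'$ is a rival of $j$ and a binding step precedes $j'$, then no agent belongs to all three answers. Hence a mode used at the binding step separates any modes used at $j'$ and $j$.

Let $b$ be used at $O$. Modes used at probing steps are main modes or roots. If $b$ were a tag, (3) would make it adjacent to a root of step $E_1$ or $E_2$, and also to a root of step $Z_0$ or $Z_1$. The roots are too far apart for this.

So $b$ is a main mode. Since roots are nonadjacent, the modes it separates at probing steps are main modes. Thus $b$ separates $E_1$ and $E_2$, which gives $b=O_i$ for some $i$. By (1), step $K$ uses $K$, and all steps $Z_s$ use cells of type $i$. The only type common to links $k-1$ and $k$ is that of position $k$. Therefore the cell used at $Z_s$ is $a_{Z_s}(k)$.

Both $E_1$ and $E_2$ use $\mathsf t$, so $O$ must use $\{\mathsf u\}$. Since $K$ also uses $\mathsf u$, no later step does. A mode used at $P$ is separated from $K$ by $O_i$, and it itself separates the cells used at $Z_0$ and $Z_1$. It is therefore $P$, and its option is $\mathsf R$.

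Thus all of $\mathsf R$ is bound, and each $Z_s$ uses options with states. Options at consecutive steps must be disjoint. Now $\{\mathsf r_\theta\}$ and $\mathsf R-\{\mathsf r_{\theta'}\}$ are disjoint only if $\theta=\theta'$. So position $k$ has one state throughout, on both of its links.

By (S2) at $Z_0$ and $Z_{2z}$, this state is $+$ or $-$. By (S1), position 0 has $+$ and position $\ell$ has $-$. Some link then violates (S3). This proves Claim A.

Now let $p$ be a phase that never ends. Let $j$ be the earliest step that is current at infinitely many stages, with $j=K$ if only $K$ is executed. From some stage on, the answers before $j$ are permanent. If $j$ is probing, it has a final execution $t$ and stays current forever.

Let $L$ be the union of the sets $D_{t'}$ over the executions of $j$ made once the earlier answers are permanent. Let $\mathcal L_e$ consist of $L$ and, if $j$ is probing, the side languages of its final execution.

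**Claim B.** *For $\rho\in C(a_j(k))$, the current grammar of $(k,\rho)$ converges to a grammar for $L$.*

The replacement rule shows that this grammar is eventually fixed, and it receives all of $L$. The only elements of any $D_{t'}$ outside $L$ are the stamps of the last executions of rivals of $j$. Such a stamp occurs only in the set of its own execution, since all later executions have that step as a rival.

To receive and retain this stamp, the row would have to lie in $C(a_{j'}(k))$ for the rival $j'$. It would also have to lie in $C(O_i)$, or in $C(O_i)\cup C(P)$ if $j'$ is one of the $Z_s$. Together with $\rho\in C(a_j(k))$, this puts a forbidden triple into $\rho$. This proves Claim B.

**Claim C.** *$M'$ does not learn $\mathcal L_e$.*

Suppose it does. For each link $k$, present $L$ after $\sigma_p$ as follows. Stream $c<n$ receives $\kappa_c$ and $q_{k[c],c}$. If $j$ is probing and $g_j(k)$ has an edge $\delta$ of colour $c$, it next receives $\mu_{t,k,\delta}$. Then it receives pauses. Stream $n$ receives the remaining elements of $L$ from phase $p$. All these continuations are quiet. Choose a successful coalition for each link. We first show that these form an answer for $j$.

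If $j$ is binding, the target has vector $(*,\ldots,*)$ and fails, so this is immediate.

If $j$ is probing, present each side language $D_{t,k,h}$ with $X_c$ on stream $c$, in the order in which its elements were listed. Choose a successful coalition for it too. For an edge $\{h,h'\}$ of colour $c$, the presentations of $D_{t,k,h}$ and $D_{t,k,h'}$ agree on stream $c$. The languages differ, so the two modes chosen on that stream have no common row. Moreover, every chosen coalition is disjoint from the target.

Suppose the target has a vector $\Lambda\neq(*,\ldots,*)$. Then every chosen vector is constant, with value $*$ or a tag adjacent to $\Lambda_1$. These tags induce a bipartite graph, possibly empty. Giving $*$ a third colour yields a 3-colouring of $H$, contrary to Lemma 5.

So the target has vector $(*,\ldots,*)$, and $*$ is never chosen. The vector chosen for $h$ then contains a unique tag $\varphi(h)$, and $\varphi$ is a homomorphism $H\to H$. By Lemma 5 it is the identity. In particular, the vector chosen for $L$ contains $g_j(k)$ and lies in the required group.

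We have obtained an answer whose agents all converge to grammars for $L$. It is admissible, because an agent excluded by a rival is permanently bound to a grammar containing that rival's stamp, which is outside $L$. If $j$ is probing, its bound agents enumerate $m_t\in L$, so some answer is accepted. If $j$ is binding, this answer is eventually tried with a sufficiently large time, accepted, and never discarded. Both conclusions contradict the choice of $j$. This proves Claim C.

**Claim D.** *One $\mathbf A$-team learns $\bigcup_e\mathcal L_e$.*

A learner requests synchronization if it has data while the synchronized part has none. Thus all learners find $e$ and can simulate the construction. The rows $\{*\}$ always output the grammar for $B$.

An *alarm* is on when the synchronized part of some stream has a non-quiet set of data from one phase. A learner whose own data contain such a set requests synchronization unless an alarm is on. During an alarm, a learner requests synchronization if it has a $\nu$ of that phase and the synchronized part has none. There are finitely many requests in all.

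During an alarm, each row $\rho\ne\{*\}$ outputs the fixed grammar for $D_{t,k,h}$ if some $\nu_{t,k,h,c}$ of that phase is synchronized. Otherwise it outputs the current grammar of $(0,\rho)$.

Without an alarm, let $X$ be the learner's data from the largest phase in its own stream. Row $\rho\ne\{*\}$ follows the first applicable rule, and outputs ? if none applies.

1. If $X$ contains $\nu_{t,k,h,c}$, output the grammar for $D_{t,k,h}$.
2. If $X$ contains $\kappa_c$ with $c<n$ and $\mu_{t,k,\{h,h'\}}$ with $h<h'$, and $t$ is the latest execution so far, output the grammar for $D_{t,k,h}$ if $\rho\in C(h)$, and for $D_{t,k,h'}$ otherwise.
3. If $X$ contains $\kappa_c$ and $q_{k,c}$ with $c<n$, output the current grammar of $(k,\rho)$.
4. If $X$ contains $\kappa_n$ and misses exactly the seats of link $k$, output the current grammar of $(k,\rho)$.

If $\mathcal L_e=\{B\}$, the vector $(*,\ldots,*)$ succeeds. Otherwise only the final phase can cause an alarm. With an alarm, a side language is identified from its $\nu$'s. The language $L$ has no $\nu$ of that phase, and the constant vector with value $a_j(0)$ succeeds on it by Claim B.

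Suppose no alarm occurs. Each stream is quiet, so each holds exactly one of the $n$ marks of the final phase.

For a side language $D_{t,k,h}$, the holder of $\kappa_n$ must hold $\nu_{t,k,h,n}$ and nothing else of this phase. Consequently, the holder of each $\kappa_c$ holds exactly $X_c$. By rules 1 and 2, the vector $(h,\ldots,h)$ succeeds.

For $L$, the holder of $\kappa_n$ misses the seats of some link $k$. These lie with their respective marks, whose holders can have no other seats. So the holder of $\kappa_n$ has all remaining seats. A stream that permanently follows rule 2 has a $\mu$ whose edge is incident to $g_j(k)$, so its rows in $C(g_j(k))$ are correct. On every other stream, Claim B makes all rows of $a_j(k)$ or of $a_j(k+1)$ correct. These modes lie in one group, so a coalition succeeds. This proves Claim D and the theorem. □

## 6 Undecidability of Inclusion and Equality

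**Theorem 10.** *Fix $n\ge9$. Given coalition criteria $\mathbf A,\mathbf B$ on $n$ streams, it is undecidable whether $[\mathbf A]\mathbf{StreamEx}\subseteq[\mathbf B]\mathbf{StreamEx}$, and it is undecidable whether $[\mathbf A]\mathbf{StreamEx}=[\mathbf B]\mathbf{StreamEx}$. Neither relation is recursively enumerable.*

**Proof.** Take the criteria of Section 3. We always have $[\mathbf B]\mathbf{StreamEx}\subseteq[\mathbf A]\mathbf{StreamEx}$: remove the auxiliary members and let another member of the same stream make their requests. By Theorems 8 and 9, the reverse inclusion holds exactly when $\alpha\ne\beta$ in the monoid. By Fact 3, this condition is not r.e. □

**Corollary 11.** *If ZFC is consistent, there are two coalition criteria on nine streams which have the same learning power, although ZFC does not prove this.*

**Proof.** ZFC proves Theorem 9 and every true equation in a finitely presented monoid. If it is consistent, it therefore proves the criteria of Section 3 equal only when $\alpha\ne\beta$. The instances with such a proof form an r.e. set, so they omit some instance with $\alpha\ne\beta$. □

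## 7 Conclusion

With nine or more streams and arbitrary winning coalitions, no algorithm compares the power of exact explanatory learning criteria. This already holds for pairs of criteria in which the second only adds requirements on twelve further learners. It supports, for coalition criteria, the doubt expressed in [8] that stream learning has a simple inclusion structure.

Our result does not decide the inclusion problem for $[m,n]\mathbf{StreamEx}$. It shows that an algorithm for that problem cannot extend to all coalition criteria, so it would have to exploit the threshold condition or the restriction to one learner per stream. We also leave open the least number of streams for which undecidability holds.

## References

1. Andris Ambainis, Kalvis Apsītis, Rūsiņš Freivalds and Carl H. Smith. Hierarchies of probabilistic and team FIN-learning. *Theoretical Computer Science*, 261:91–117, 2001.
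2. Kalvis Apsītis, Rūsiņš Freivalds and Carl H. Smith. Asymmetric team learning. *Proceedings of COLT 1997*, pages 90–95.
3. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
4. Eli Gafni and Elias Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing*, 28:970–983, 1999.
5. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
6. Pavol Hell and Jaroslav Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.
7. Sanjay Jain and Arun Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.
8. Sanjay Jain, Frank Stephan and Nan Ye. Learning from streams. *Proceedings of ALT 2009*, Springer.
9. Andrei A. Markov. On the impossibility of certain algorithms in the theory of associative systems. *Doklady Akademii Nauk SSSR*, 55, 1947.
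10. Leonard Pitt and Carl H. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.
11. Amir Pnueli and Roni Rosner. Distributed reactive systems are hard to synthesize. *Proceedings of FOCS 1990*, pages 746–757.
12. Emil L. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, 12:1–11, 1947.
13. Marcin Wrochna. Reconfiguration in bounded bandwidth and treedepth. arXiv:1405.0847, 2014.
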